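# Constrained Pricing under Arbitrary Mixtures of Logit: A Fully Polynomial Approximation Scheme

Claude

*Autonomous unpublished manuscript*

**Abstract.** The known approximation schemes for mixed logit pricing take time exponential in the number $T$ of customer segments, and they require all segments to share the same price sensitivities. We show that neither restriction is intrinsic. We give a *fully polynomial-time approximation scheme (FPTAS)* for any number of segments, products and capacity constraints, with segment-dependent sensitivities. It requires bounded taste dispersion, bounded price elasticities and sensitivity ratios, and a regularity condition of Myerson type. The exponent of $1/\varepsilon$ is governed by an *effective number of segments* $\kappa\le T$, which can stay bounded when $T$ is infinite. In particular, we obtain a randomized FPTAS for continuous and nonparametric mixtures, including Gaussian tastes of bounded variance in any dimension. None of the three conditions can be dropped unless P = NP. The linear dependence of the exponent on $\kappa$ is optimal under the Exponential Time Hypothesis, and an arbitrarily small violation of regularity rules out a PTAS with only two segments.

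**Notation.** We write $[m]=\{1,\dots,m\}$, and $\mathbb E$ averages over customer types. The letter $c$ stands for positive absolute constants, which may differ between occurrences.

## 1 Introduction

### 1.1 Motivation

Empirical work usually describes heterogeneous customers by a logit model with random coefficients. The mixing distribution is typically continuous, and the price coefficient is often random. The theory of globally optimal pricing covers a much narrower model: a few segments, all reacting to price in the same way.

For that model, Pham and Mai (2026) handle any number of capacity constraints by solving $O((1/\varepsilon)^T)$ convex programs. They identify common sensitivities as essential to their method, and they leave continuous and nonparametric mixtures open. Discretizing such a mixture does not help, because $T$ then grows with both the dimension and the accuracy.

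This paper asks whether the number of segments is really what makes pricing hard. It is not. Under the three conditions above, all the nonconvexity is carried by a bounded number of aggregate statistics, and this number does not depend on the accuracy sought.

### 1.2 Technical Contributions

Section 2 defines the effective number of segments $\kappa$, a price scale $\Lambda$, and a regularity margin $\gamma$.

- *Any number of segments.* A deterministic algorithm earns a $(1-\varepsilon)$ fraction of the optimal revenue with $(C/\varepsilon)^{r/2}$ runs of a projected gradient method. Here $C$ is polynomial in $\Lambda/\gamma$ and $r\le\min\{2T,\ c\kappa\Lambda^{14}/\gamma^2\}$. Sensitivities may depend on both segment and product (Theorem 1).
- *Continuous and nonparametric mixtures.* The same guarantee holds with sample access to the mixing distribution. It covers Gaussian tastes with arbitrary correlations, with an exponent independent of the number of products and of random coefficients (Theorem 2).
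- *Hardness.* There is no FPTAS when either $\kappa$ or $\Lambda$ is unbounded. Under the Exponential Time Hypothesis (ETH), the exponent must be $\Omega(\kappa)$ and $\Omega(\sqrt\Lambda)$. Time polynomial in $\log(1/\varepsilon)$ is impossible already for three segments (Theorem 3). For every $\gamma<0$ there is no PTAS, even for two segments (Theorem 4). The statements that do not use ETH assume P ≠ NP.

### 1.3 Literature Review

Single-segment logit revenue is not concave in prices (Hanson and Martin, 1996), but it is concave in market shares (see Li and Huh, 2011). Li et al. (2019) show that this concavity fails for mixtures. Van de Geer and den Boer (2022) condition on the $T$ no-purchase probabilities and obtain a scheme for unconstrained pricing that is exponential in $T$. The closest work is Pham and Mai (2026), who add linear price constraints through a formulation with $T$ bilinear terms. Both papers assume segment-independent sensitivities.

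Marandi and Lurkin (2023) allow general sensitivities in an exact branch-and-bound method. Zhu, He and Tawarmalani (2026) do so on finite price grids, and prove that grid pricing is NP-hard with two segments. Neither method has a polynomial bound. For Gaussian mixtures, van de Geer and Bhulai (2016) analyze a Laplace approximation for one product and treat several products numerically.

Several of our ideas come from other areas. Enumerating a dominant eigenspace is standard in combinatorial optimization (Frieze and Kannan, 1999; Arora, Barak and Steurer, 2015). Koehler, Lee and Risteski (2022) sample Ising models by gridding a few large eigendirections and leaving the rest to a rapidly converging dynamics. Our algorithm has the same architecture, which also resembles Lyapunov–Schmidt reduction. Grids of mesh $\sqrt\varepsilon$ appear in Vavasis (1992). Our first reduction follows the approach of Pardalos and Vavasis (1991) and Matsui (1996), with a recursion for the square similar to that of Yarotsky (2017).

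### 1.4 Managerial Insights

First, fine segmentation is not costly in itself. What matters is how much a purchase reveals about the buyer's type, and many segments with overlapping tastes behave like a few.

Second, differences in price sensitivity are tractable up to a definite boundary. A simple inequality, (3) below, certifies that an estimated model lies on the tractable side.

**Paper Outline.** Section 2 states the problem. Sections 3 and 4 treat finite and continuous mixtures. Section 5 gives the lower bounds, and Section 6 concludes. All proofs are in the appendix.

## 2 Problem Formulations

### 2.1 Model Setup

There are $m$ products. A customer of type $t$ has weights $w_{ti}=e^{a_{ti}}\ge0$ and sensitivities $b_{ti}\in[b_{\min},b_{\max}]$, where $b_{\min}>0$. A zero weight means that the type ignores the product. Purchase probabilities and revenues are

$$P_t(i\mid p)=\frac{w_{ti}e^{-b_{ti}p_i}}{1+\sum_j w_{tj}e^{-b_{tj}p_j}},\qquad R_t(p)=\sum_i p_iP_t(i\mid p),\qquad R(p)=\mathbb E\,R_t(p).$$

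In a finite mixture, type $t\in[T]$ has probability $d_t>0$. All data, including $w_{ti}$, are then rationals written in binary.

### 2.2 Constrained Price Optimization Problem

As in Pham and Mai (2026), the problem is to compute $\mathrm{OPT}=\max_{p\in\mathcal P}R(p)$, where

$$\mathcal P=\Big\{p:\ L_i\le p_i\le U_i\ \ (i\in[m]),\quad \sum_i\alpha_{ji}p_i\le\beta_j\ \ (j\in[K])\Big\},\qquad \alpha_{ji}\ge0 .$$

We assume $L\ge0$ and $\mathcal P\neq\emptyset$. Lowering a price toward its floor preserves feasibility, so $L\in\mathcal P$.

### 2.3 Three Parameters

**Effective number of segments.** Let $\pi_{ti}=P_t(i\mid L)$, $\pi_{t0}=1-\sum_i\pi_{ti}$ and $\omega_i=\mathbb E\,\pi_{ti}$. A product with $\omega_i=0$ can be priced at $L_i$ and deleted. Define

$$\kappa=\sum_{i\in[m]}\frac{\mathbb E\,\pi_{ti}^2}{\omega_i},\qquad \kappa_\infty=\max_{i\in[m]}\frac{\mathbb E\,\pi_{ti}^2}{\omega_i^2}.$$

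Up to the omitted no-purchase term, $\kappa$ is one plus the $\chi^2$-information between a customer's type and her choice.

**Price scale.** Define

$$B=b_{\max}\cdot\max\{\max_iU_i,\ 1/b_{\min}\},\qquad \Delta=\sup_{t,i}b_{ti}(U_i-L_i),\qquad \Lambda=Be^{\Delta}.$$

Thus $B$ bounds the own-price elasticities and the ratio of sensitivities, and $\Delta\le B$. These numbers do not depend on the currency. In Sections 3 and 4 and their proofs, we choose the currency so that

$$U_i\le1,\qquad 1\le b_{ti}\le B. \tag{1}$$

**Regularity.** Given $p$, $i$ and $x\in[L_i,U_i]$, let $\nu$ be the distribution of types reweighted in proportion to $b_{ti}P_t(i\mid p)e^{-b_{ti}(x-p_i)}$. For $\gamma\le1$, consider the condition

$$\mathrm{Cov}_\nu\big(b_{ti},\ R_t(p)+1/b_{ti}\big)\ \ge\ \gamma-1\qquad\text{for all } i \text{ and } x. \tag{2}$$

An instance is *$\gamma$-regular* if (2) holds at some optimal $p$. It is *uniformly $\gamma$-regular* if (2) holds at every $p\in\mathcal P$. As market shares tend to zero, (2) says that the Myerson virtual value of each product's demand curve has slope at least $\gamma$. This is the strong regularity of Cole and Roughgarden (2014).

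**Proposition 1.**

(a) *Always $\kappa\le\kappa_\infty$. In a finite mixture, $\kappa\le\sum_i\max_t\pi_{ti}\le\min\{T,m\}$.*

(b) *Write $a_{ti}-b_{ti}L_i=\bar u_i+X_{ti}$ with $\bar u_i$ deterministic, and set $X_{t0}=0$. If $\mathbb E\,e^{2(X_{ti}-X_{tj})}\le A$ for all $0\le i,j\le m$, then $\kappa_\infty\le A^2$.*

(c) *Suppose $b_{ti}\in[b_i^-,b_i^+]$ and $R_t\le\bar R$ on $\mathcal P$ for all $t$. Then the instance is uniformly $(1-\Gamma/4)$-regular, where $\Gamma$ is the left side of (3). The margin is therefore positive whenever*

$$\Gamma:=\max_i\ (b_i^+-b_i^-)\Big(\bar R+\frac1{b_i^-}-\frac1{b_i^+}\Big)<4. \tag{3}$$

Segment-independent sensitivities give $\gamma=1$. Sensitivities that vary by a factor of two satisfy (3) when $b_i^-\bar R<7/2$.

## 3 FPTAS for Constrained Pricing under Finite Mixtures

Products interact in the objective only through two numbers per segment: the numerator and denominator of its revenue. We show that if these numbers are fixed at their optimal values, a gradient iteration contracts to the optimal prices. We then show that they respond weakly to prices, except in a few directions. It suffices to guess those directions.

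### 3.1 Separable Reformulation

Let $e_{ti}(x)=e^{-b_{ti}(x-L_i)}$, which lies in $[e^{-\Delta},1]$ for $x\in[L_i,U_i]$. Define the *state* $F(p)=(Y_t(p),Z_t(p))_{t\in[T]}$ by

$$Y_t(p)=\sum_i\pi_{ti}\,p_i\,e_{ti}(p_i),\qquad Z_t(p)=\pi_{t0}+\sum_i\pi_{ti}\,e_{ti}(p_i).$$

Then $P_t(i\mid p)=\pi_{ti}e_{ti}(p_i)/Z_t$ and $R_t=Y_t/Z_t$. Each pair $(Y_t,Z_t)$ lies in the convex set

$$\mathcal D=\{(y,z):\ e^{-\Delta}\le z\le1,\ 0\le y\le z\}.$$

States belong to $\mathcal H=(\mathbb R^2)^T$, with the Euclidean norm $\|\xi\|^2=\mathbb E|\xi_t|^2$. On prices we use $\langle h,h'\rangle_\omega=\sum_i\omega_ih_ih_i'$, and $\mathrm{Proj}$ denotes projection onto $\mathcal P$ in this inner product.

For any $\xi\in\mathcal H$, let $(y_t,z_t)$ be the point of $\mathcal D$ nearest to $\xi_t$, and let $\theta_t=y_t/z_t$. For $x\in[L_i,U_i]$ put

$$W_i(x;\xi)=\frac1{\omega_i}\mathbb E\Big[\frac{\pi_{ti}e_{ti}(x)\,b_{ti}}{z_t}\Big],\qquad G_i(x;\xi)=\frac1{\omega_i}\mathbb E\Big[\frac{\pi_{ti}e_{ti}(x)\,\big(1+b_{ti}(\theta_t-x)\big)}{z_t}\Big],$$

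$$\psi_i=G_i/W_i,\qquad \Phi_i=\min\{G_i,\ \Lambda\psi_i\}.$$

Write $G(p;\xi)=(G_i(p_i;\xi))_i$, and likewise $\Phi(p;\xi)$. Differentiating $Y_t/Z_t$ gives $\partial_iR(p)=\omega_iG_i(p_i;F(p))$. So $G(p;F(p))$ is the gradient of $R$ in the $\omega$-inner product.

Even for a fixed state, $G_i$ need not decrease in $x$ where it is negative. The field $\Phi$ repairs this by rescaling the negative part, which replaces the usual change of variables.

Fix an optimal $p^*$ at which (2) holds with $\gamma>0$. Put $\xi^*=F(p^*)$, $G^*=G(p^*;\xi^*)$, $\Phi^*=\Phi(p^*;\xi^*)$, and

$$M=12\Lambda^4,\qquad \tau=\frac{\gamma}{2M\Lambda}=\frac{\gamma}{24\Lambda^5}.$$

**Proposition 2.** *For all $p,p'\in\mathcal P$ and $\xi,\xi'\in\mathcal H$:*

(a) $\|\Phi(p;\xi)-\Phi(p';\xi')\|_\omega\le M(\|p-p'\|_\omega+\|\xi-\xi'\|)$, *and the same bound holds for $G$.*

(b) *Each map $x\mapsto x+\Phi_i(x;\xi^*)/M$ is $(1-2\tau)$-Lipschitz on $[L_i,U_i]$.*

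(c) $0\le\langle G^*,p^*-p\rangle_\omega\le\langle\Phi^*,p^*-p\rangle_\omega$. *Hence $p^*=\mathrm{Proj}(p^*+\Phi^*/M)$.*

### 3.2 Spectral Reduction

The derivative of $F$ with respect to $p_i$, at $p_i=x$, is

$$v_i(x)=\big(\pi_{ti}e_{ti}(x)\,(1-b_{ti}x,\ -b_{ti})\big)_{t\in[T]}\in\mathcal H .$$

With $(v\otimes v)\zeta=\langle v,\zeta\rangle v$, define the positive semidefinite operator

$$S=\sum_i\frac2{\omega_i}\Big(v_i(L_i)\otimes v_i(L_i)+\int_{L_i}^{U_i}v_i'(x)\otimes v_i'(x)\,dx\Big).$$

Let $V$ be the span of its eigenvectors with eigenvalue above $\tau^2$. Let $r=\dim V$, and let $\Pi$ be the orthogonal projection onto $V$.

**Proposition 3.** *We have $r\le\min\{2T,\ 14B^4\kappa/\tau^2\}$. For all $p,p'\in\mathcal P$,*

$$\|F(p)-F(p')\|\le2B\|p-p'\|_\omega,\qquad \|(I-\Pi)(F(p)-F(p'))\|\le\tau\|p-p'\|_\omega .$$

The cutoff $\tau$ does not involve $\varepsilon$. Simply discarding the directions outside $V$ would leave a fixed error, and shrinking that error would make $r$ grow with $1/\varepsilon$. The algorithm instead recomputes those directions at every step, so their error shrinks together with the distance to $p^*$.

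### 3.3 The Algorithm

**Algorithm 1.**

1. Solve the linear program $\rho^2=\max_{p\in\mathcal P}\sum_i\omega_ip_i$. If $\rho=0$, return $L$.
2. Set $\delta=\tau^2\rho\sqrt\varepsilon$ and $N=\lceil\tau^{-1}\ln(1/(\tau\sqrt\varepsilon))\rceil$.
3. Build a $\delta$-net of the ball in $V$ with center $\Pi F(L)$ and radius $2B\rho$.
4. For each net point $s$, start from $p^0=L$ and compute, for $n=0,\dots,N$,
$$\xi^n=s+(I-\Pi)F(p^n),\qquad p^{n+1}=\mathrm{Proj}\big(p^n+\Phi(p^n;\xi^n)/M\big).$$
5. Return the final iterate $p^{N+1}$ with the largest revenue.

Each projection is a convex quadratic program, and every iterate is feasible.

**Proposition 4.** *If $\|s-\Pi\xi^*\|\le\delta$, then for all $n$,*

$$\|p^{n+1}-p^*\|_\omega\le(1-\tau)\|p^n-p^*\|_\omega+\delta. \tag{4}$$

*If, in addition, $p^n$ and $p^{n+1}$ are within $2\delta/\tau$ of $p^*$, then*

$$R(p^*)-R(p^{n+1})\le24MB\,\delta^2/\tau^2. \tag{5}$$

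The loss is quadratic in $\delta$ even when constraints bind at $p^*$. This is why a net of mesh proportional to $\sqrt\varepsilon$ is enough.

### 3.4 Complexity Analysis

**Theorem 1 (FPTAS for any number of segments).** *Given a $\gamma$-regular finite mixture, the number $\gamma\in(0,1]$, and $\varepsilon\in(0,1)$, Algorithm 1 returns $p\in\mathcal P$ with $R(p)\ge(1-\varepsilon)\mathrm{OPT}$. Its bit complexity is*

$$(C/\varepsilon)^{r/2}\cdot\mathrm{poly}\big(\text{input size},\,C,\,\log(1/\varepsilon)\big),\qquad r\le\min\Big\{2T,\ \frac{c\,\kappa\Lambda^{14}}{\gamma^2}\Big\},\quad C=\frac{c\,\Lambda^{22}}{\gamma^4}.$$

*The degree of the polynomial is an absolute constant. For bounded $\kappa$, $\Lambda$ and $1/\gamma$, this is an FPTAS with $m$, $K$ and $T$ all part of the input.*

**Remark 1 (Comparison with Pham and Mai, 2026).** The exponent $r/2$ never exceeds their exponent $T$, and it stays bounded as $T\to\infty$. Even for $T=2$, Theorem 1 covers segment-dependent sensitivities, which their reformulation excludes. Our constant $C$ depends on $\Lambda$, while their constants depend on the ranges of their auxiliary variables. They also allow pairwise price constraints when all sensitivities are equal. We do not treat those.

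**Remark 2 (Local optima).** The proofs of Propositions 2 and 4 use only local optimality and (2). In a uniformly $\gamma$-regular instance, any two local maximizers therefore satisfy $\|p-p'\|_\omega\le\tau^{-1}\|\Pi F(p)-\Pi F(p')\|$. To see this, apply (4) with $p^*=p$ and $s=\Pi F(p')$, for which $p'$ is a fixed point. There may be many local optima, but $r$ numbers identify each of them.

## 4 Constrained Pricing under Continuous and Nonparametric Mixtures

Now let the type $(a_t,b_t)$ have any distribution from which we can draw independent samples. We assume that upper bounds on $\kappa_\infty$, $B$, $\Delta$ and $1/\gamma$ are known.

**Theorem 2 (Arbitrary mixing distributions).** *Suppose the instance is uniformly $\gamma$-regular with $\gamma>0$. Draw $\mathrm{poly}(m,\kappa_\infty,\Lambda,1/\gamma,1/\varepsilon)$ types, and run Algorithm 1 on their empirical mixture with parameters $\gamma/2$ and $\varepsilon/2$. With probability at least $4/5$, the output satisfies $R(p)\ge(1-\varepsilon)\mathrm{OPT}$, and the time bound of Theorem 1 holds for the sample with $r\le c\kappa\Lambda^{14}/\gamma^2$.*

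The sample has polynomially many segments, but its effective number of segments is within a constant factor of the population's bound $\kappa$.

**Corollary 1 (Gaussian tastes).** *Fix $\sigma$ and $B$. Let $a_t$ be Gaussian with arbitrary means, arbitrary correlations and $\mathrm{Var}(a_{ti})\le\sigma^2$ for all $i$. If sensitivities depend only on the product, constrained pricing has a randomized FPTAS. The same holds for random sensitivities, with any dependence on $a_t$, if the instance is uniformly $\gamma$-regular for a fixed $\gamma>0$.*

The covariance matrix may have full rank $m$.

## 5 Limits of Tractability

ETH states that for some $c_0>0$, no algorithm decides 3-SAT on $n$ variables in time $O(2^{c_0n})$ (Impagliazzo and Paturi, 2001). Consider two classes of finite mixtures in which all sensitivities are equal, so that $\gamma=1$:

- $\mathcal A_k$ consists of the instances with $T\le2k+1$ (hence $\kappa\le2k+1$) and $\Lambda\le11$.
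- $\mathcal B_k$ consists of the instances with $\kappa\le3$ and $\Lambda\le520k^2$.

**Theorem 3 (Dispersion and price scale).**

(a) *Under ETH there is a constant $c_1>0$ such that, for every $k\ge1$, neither $\mathcal A_k$ nor $\mathcal B_k$ has a $(1-\varepsilon)$-approximation algorithm with running time $(1/\varepsilon)^{c_1k}\,\mathrm{poly}(\text{input size})$.*

(b) *Unless P = NP, neither $\bigcup_k\mathcal A_k$ nor $\bigcup_k\mathcal B_k$ has an FPTAS.*

(c) *Unless P = NP, $\mathcal A_1$ has no $(1-\varepsilon)$-approximation algorithm with running time polynomial in the input size and $\log(1/\varepsilon)$.*

By Theorem 1 and part (a), when $\Lambda\le11$ and $\gamma=1$ the best possible exponent of $1/\varepsilon$ grows linearly in $\kappa$.

**Theorem 4 (Regularity).** *For every $\gamma<0$ there is $\varepsilon>0$ such that $(1-\varepsilon)$-approximation is NP-hard on uniformly $\gamma$-regular instances with $T=2$ and $\Lambda\le7$. These instances can be chosen with $\Gamma\le4(1-\gamma)$.*

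So every positive regularity margin permits an FPTAS, and every negative margin excludes even a PTAS. In particular, the constant 4 in (3) cannot be increased.

## 6 Conclusion

Constrained mixed logit pricing has a fully polynomial approximation scheme when taste dispersion and price scale are bounded and demand is regular. The number of segments, the dimension of the random coefficients and the number of constraints affect the running time only polynomially. Each of the three conditions is needed.

The results are theoretical. The worst-case bound on $r$ is very large, and for Gaussian tastes it is exponential in $\sigma^2$. Two questions remain: the true dependence of the exponent on $\Lambda$, and whether the problem without capacity constraints can be solved in time polynomial in $\log(1/\varepsilon)$ when $T$ is unbounded.

## References

- Arora, S., Barak, B., Steurer, D. (2015). Subexponential algorithms for unique games and related problems. *J. ACM* 62.
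- Chlebík, M., Chlebíková, J. (2006). Complexity of approximating bounded variants of optimization problems. *Theoret. Comput. Sci.* 354.
- Cole, R., Roughgarden, T. (2014). The sample complexity of revenue maximization. *STOC*.
- Frieze, A., Kannan, R. (1999). Quick approximation to matrices and applications. *Combinatorica* 19.
- Hanson, W., Martin, K. (1996). Optimizing multinomial logit profit functions. *Management Sci.* 42.
- Impagliazzo, R., Paturi, R. (2001). On the complexity of k-SAT. *J. Comput. System Sci.* 62.
- Koehler, F., Lee, H., Risteski, A. (2022). Sampling approximately low-rank Ising models: MCMC meets variational methods. arXiv:2202.08907.
- Kozlov, M., Tarasov, S., Khachiyan, L. (1980). The polynomial solvability of convex quadratic programming. *USSR Comput. Math. Math. Phys.* 20.
- Li, H., Huh, W. T. (2011). Pricing multiple products with the multinomial logit and nested logit models: concavity and implications. *M&SOM* 13.
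- Li, H., Webster, S., Mason, N., Kempf, K. (2019). Product-line pricing under discrete mixed multinomial logit demand. *M&SOM* 21.
- Marandi, A., Lurkin, V. (2023). An exact algorithm for the static pricing problem under discrete mixed logit demand. *EURO J. Comput. Optim.* 11.
- Massart, P. (2000). Some applications of concentration inequalities to statistics. *Ann. Fac. Sci. Toulouse* 9.
- Matsui, T. (1996). NP-hardness of linear multiplicative programming and related problems. *J. Global Optim.* 9.
- Nemhauser, G., Trotter, L. (1974). Properties of vertex packing and independence system polyhedra. *Math. Programming* 6.
- Pardalos, P., Vavasis, S. (1991). Quadratic programming with one negative eigenvalue is NP-hard. *J. Global Optim.* 1.
- Pham, H. G., Mai, T. (2026). Constrained pricing under finite mixtures of logit. arXiv:2602.08119.
- van de Geer, R., Bhulai, S. (2016). Optimal pricing under mixed logit choice. arXiv:1605.08340.
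- van de Geer, R., den Boer, A. (2022). Price optimization under the finite-mixture logit model. *Management Sci.* 68.
- Vavasis, S. (1992). Approximation algorithms for indefinite quadratic programming. *Math. Programming* 57.
- Yarotsky, D. (2017). Error bounds for approximations with deep ReLU networks. *Neural Networks* 94.
- Zhu, H., He, T., Tawarmalani, M. (2026). Optimal pricing under logit-based choice model. arXiv:2611.37009.

## Appendix A: Missing Proofs

### A.1 Proof of Proposition 1

(a) We have $\kappa\le\kappa_\infty\sum_i\omega_i\le\kappa_\infty$. Also $\mathbb E\pi_{ti}^2\le\omega_i\max_t\pi_{ti}$. The sum of these maxima is at most $m$, and at most $\sum_t\sum_i\pi_{ti}\le T$.

(b) Let $\bar\pi_0,\dots,\bar\pi_m$ be the logit probabilities for the utilities $0,\bar u_1,\dots,\bar u_m$. Then $\pi_{ti}=\bar\pi_i/J$, where $J=\sum_{j\ge0}\bar\pi_je^{X_{tj}-X_{ti}}$. Convexity of $x^{-2}$ gives $\mathbb EJ^{-2}\le A$. Jensen's inequality gives $\mathbb EJ^{-1}\ge1/\mathbb EJ\ge A^{-1/2}$. Hence $\mathbb E\pi_{ti}^2/\omega_i^2\le A^2$.

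(c) A random variable confined to an interval of length $l$ has standard deviation at most $l/2$. Here $b_{ti}\in[b_i^-,b_i^+]$ and $R_t+1/b_{ti}\in[1/b_i^+,\bar R+1/b_i^-]$. By Cauchy–Schwarz, their covariance is at least $-\Gamma/4$. ∎

### A.2 Proof of Proposition 2

By (1), $e^{-\Delta}\le W_i\le\Lambda$. Hence $\Phi_i=G_i$ where $\psi_i\ge0$, and $\Phi_i=\Lambda\psi_i$ where $\psi_i\le0$. Moreover,

$$\psi_i(x;\xi)=\mathbb E_\nu[\theta_t+1/b_{ti}]-x,\qquad \nu(t)\propto d_t\pi_{ti}b_{ti}e_{ti}(x)/z_t. \tag{6}$$

In particular, $|\psi_i|\le2$.

**(a)** Drop subscripts and write $e=e_{ti}(x)$. Apart from the factor $\pi_{ti}$, the integrand of $G_i$ is $e(1-bx)/z+eby/z^2$. Its partial derivatives in $x$, $y$ and $z$ are

$$-\frac{be\,(2+b(\theta-x))}z,\qquad \frac{be}{z^2},\qquad -\frac{e\,(1-bx+2b\theta)}{z^2}.$$

On $[L_i,U_i]\times\mathcal D$ these are at most $3\Lambda^2$, $\Lambda^2$ and $3\Lambda^2$ in absolute value. The partial derivatives of the integrand $be/z$ of $W_i$ are at most $\Lambda^2$ in absolute value. The set $\mathcal D$ is convex, and projection onto it is nonexpansive. So, between $(p_i;\xi)$ and $(p_i';\xi')$, both $G_i$ and $W_i$ change by at most $4\Lambda^2\vartheta_i$, where

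$$\vartheta_i=|p_i-p_i'|+\mathbb E\big[\pi_{ti}|\xi_t-\xi_t'|\big]/\omega_i .$$

Mark values at the second point with a tilde. Then

$$|\psi_i-\tilde\psi_i|\le\big(|G_i-\tilde G_i|+|\tilde\psi_i|\,|W_i-\tilde W_i|\big)/W_i\le12\Lambda^3\vartheta_i .$$

Thus $G_i$ and $\Phi_i$ each change by at most $M\vartheta_i$. Finally, Cauchy–Schwarz and $\sum_i\pi_{ti}\le1$ give

$$\sum_i\frac{\big(\mathbb E[\pi_{ti}|\xi_t-\xi_t'|]\big)^2}{\omega_i}\le\sum_i\mathbb E\big[\pi_{ti}|\xi_t-\xi_t'|^2\big]\le\|\xi-\xi'\|^2 .$$

So $\|\vartheta\|_\omega\le\|p-p'\|_\omega+\|\xi-\xi'\|$.

**(b)** At $\xi^*$ we have $\theta_t=R_t(p^*)$, and the distribution in (6) is the one in (2). Differentiating (6) in $x$ gives

$$\psi_i'=-\mathrm{Cov}_\nu(b_{ti},\theta_t+1/b_{ti})-1\le-\gamma .$$

So $\psi_i$ changes sign at most once. Where $\psi_i>0$, we have $\Phi_i'=W_i'\psi_i+W_i\psi_i'\le-\gamma e^{-\Delta}$, because $W_i'\le0$. Where $\psi_i<0$, we have $\Phi_i'\le-\Lambda\gamma$. By the proof of (a), $\Phi_i$ is $M$-Lipschitz in $x$. Its slopes therefore lie in $[-M,-\gamma/\Lambda]$, and those of $x+\Phi_i/M$ lie in $[0,1-2\tau]$.

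**(c)** The first inequality is first-order optimality over the convex set $\mathcal P$. We check the second coordinate by coordinate. If $G_i^*\ge0$, then $\Phi_i^*=G_i^*$. If $G_i^*<0$, then $p_i^*=L_i$, since otherwise a small decrease of $p_i^*$ would be feasible and profitable. In that case $p_i^*-p_i\le0$ and $\Phi_i^*\le G_i^*$, so $\Phi_i^*(p_i^*-p_i)\ge G_i^*(p_i^*-p_i)$.

Thus $\langle\Phi^*,p-p^*\rangle_\omega\le0$ on $\mathcal P$, which says exactly that $p^*=\mathrm{Proj}(p^*+\Phi^*/M)$. ∎

### A.3 Proof of Proposition 3

Component $t$ of $v_i(x)$ has length at most $\sqrt2B\pi_{ti}$. Component $t$ of $v_i'(x)$ is $\pi_{ti}e_{ti}(x)\,(-b_{ti}(2-b_{ti}x),\ b_{ti}^2)$, which has length at most $\sqrt5B^2\pi_{ti}$. Since $U_i-L_i\le1$,

$$\operatorname{tr}S\le2(2B^2+5B^4)\kappa\le14B^4\kappa .$$

Together with $\dim\mathcal H=2T$, this bounds $r$.

Let $h=p-p'$. Since $F$ is a sum of functions of single prices,

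$$F(p)-F(p')=\sum_i\int_{p_i'}^{p_i}v_i(x)\,dx. \tag{7}$$

Component $t$ of (7) has length at most $\sqrt2B\sum_i\pi_{ti}|h_i|\le\sqrt2B(\sum_i\pi_{ti}h_i^2)^{1/2}$. Squaring and averaging over $t$ proves the first estimate.

Now let $\zeta\perp V$ be a unit vector, and put $\mu_i=\max_x|\langle\zeta,v_i(x)\rangle|$. From $v_i(x)=v_i(L_i)+\int_{L_i}^xv_i'$ we get

$$\mu_i^2\le2\langle\zeta,v_i(L_i)\rangle^2+2\int_{L_i}^{U_i}\langle\zeta,v_i'(x)\rangle^2dx .$$

Hence $\sum_i\mu_i^2/\omega_i\le\langle\zeta,S\zeta\rangle\le\tau^2$. By (7) and Cauchy–Schwarz,

$$\langle\zeta,F(p)-F(p')\rangle\le\sum_i\mu_i|h_i|\le\tau\|h\|_\omega .$$

Taking the supremum over $\zeta$ proves the second estimate. ∎

### A.4 Proof of Proposition 4

Write $E_n=\|p^n-p^*\|_\omega$ and $\Phi^n=\Phi(p^n;\xi^n)$. We have

$$\xi^n-\xi^*=(s-\Pi\xi^*)+(I-\Pi)(F(p^n)-F(p^*)),$$

so Proposition 3 gives $\|\xi^n-\xi^*\|\le\delta+\tau E_n$.

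**(i) Contraction.** Projection is nonexpansive. By Proposition 2(c), and then (b) and (a),

$$\begin{aligned}E_{n+1}&\le\big\|p^n+\Phi(p^n;\xi^*)/M-p^*-\Phi^*/M\big\|_\omega+\|\Phi^n-\Phi(p^n;\xi^*)\|_\omega/M\\ &\le(1-2\tau)E_n+\delta+\tau E_n .\end{aligned}$$

This is (4).

**(ii) Revenue loss.** Let $E=2\delta/\tau$ and $p=p^{n+1}$. The projection satisfies $\langle p^n+\Phi^n/M-p,\ p^*-p\rangle_\omega\le0$. Therefore

$$\langle\Phi^n,p^*-p\rangle_\omega\le M\langle p-p^n,p^*-p\rangle_\omega\le2ME^2. \tag{8}$$

Since $\tau\le1/24$, we also have $\|\Phi^*-\Phi^n\|_\omega\le M(E+\delta+\tau E)\le2ME$. Proposition 2(c) now gives

$$\langle G^*,p^*-p\rangle_\omega\le\langle\Phi^*,p^*-p\rangle_\omega\le4ME^2 .$$

By Propositions 2(a) and 3, the gradient $G(\cdot\,;F(\cdot))$ of $R$ is Lipschitz on $\mathcal P$ with constant $M(1+2B)\le3MB$. Hence

$$R(p^*)-R(p)\le4ME^2+\tfrac32MBE^2\le6MBE^2,$$

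which is (5). ∎

### A.5 Proof of Theorem 1

**(i) Scale.** On $\mathcal P$ we have $e^{-\Delta}\pi_{ti}\le P_t(i\mid p)\le e^{\Delta}\pi_{ti}$. So $e^{-\Delta}\rho^2\le\mathrm{OPT}\le e^{\Delta}\rho^2$, which settles the case $\rho=0$. Since $0\le p_i^*-L_i\le p_i^*\le1$, we also have $\|p^*-L\|_\omega^2\le\sum_i\omega_ip_i^*\le\rho^2$.

**(ii) Accuracy.** By Proposition 3, $\Pi\xi^*$ lies in the ball of Step 3. Take a net point $s$ within $\delta$ of it. By (4),

$$\|p^n-p^*\|_\omega\le(1-\tau)^n\rho+\delta/\tau\le2\delta/\tau\qquad(n\ge N).$$

By (5), the loss of $p^{N+1}$ is at most

$$24MB\tau^2\rho^2\varepsilon\ \le\ \frac{\varepsilon\rho^2}{2\Lambda^5}\ \le\ \frac\varepsilon2\,\mathrm{OPT}.$$

**(iii) Size of the net.** If $r=0$, the net is one point. Otherwise take the cubic lattice of spacing $\delta/\sqrt r$ in an orthonormal basis of $V$, and keep its points within $2B\rho+\delta/2$ of the center. They form a $(\delta/2)$-net, and they can be listed coordinate by coordinate. Their cells are disjoint and lie in a ball of radius $3B\rho$. The unit ball has volume at most $(2\pi e/r)^{r/2}$. So the number of points is at most $(cB\rho/\delta)^r\le(C/\varepsilon)^{r/2}$. Each point costs $N+1$ projections. The bound on $r$ follows from Proposition 3 and the value of $\tau$.

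**(iv) Finite precision.** The numbers $d_t$, $\omega_i$ and $\delta$ are at least $2^{-q}$ for some $q$ polynomial in the input size, $C$ and $\log(1/\varepsilon)$. We work to accuracy $\iota=2^{-q'}$, for a sufficiently large polynomial $q'$.

The entries of $S$ are integrals of polynomials times exponentials, so they have closed forms. Jacobi's method diagonalizes $S$ up to error $\iota$ in polynomial time. Keep the basis vectors whose diagonal entries exceed $\tau^2/2$. Then $\langle\zeta,S\zeta\rangle\le\tau^2$ for every unit $\zeta$ orthogonal to them, which is all that A.3 uses. The bound on $r$ changes by a constant factor.

In each step, round the point to be projected, and project it exactly using rational approximations of $\omega$. This takes polynomial time and gives an exactly feasible point (Kozlov, Tarasov and Khachiyan, 1980). Adding the two variational inequalities shows that a relative error $\iota$ in the weights moves the projection by $O(\iota)$.

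Each of these errors, and the error in comparing revenues in Step 5, adds at most $\iota\,2^{\mathrm{poly}(q)}$ to (4), to (8) or to the final loss. By contraction, they accumulate by a factor of at most $1/\tau$. The unused margin $\varepsilon\,\mathrm{OPT}/2$ in (ii) absorbs them. ∎

### A.6 Proofs of Theorem 2 and Corollary 1

**(i) Uniform convergence.** Fix $i$. For $f_t\in\{1,\ b_{ti},\ b_{ti}^2,\ b_{ti}R_t(p),\ b_{ti}^2R_t(p)\}$, define

$$[f](p,x)=\mathbb E\big[\pi_{ti}H_t(p,x)\big],\qquad H_t(p,x)=f_t\,e_{ti}(x)/Z_t(p),$$

for $p$ in the price box and $x\in[L_i,U_i]$. Since $\sum_j\pi_{tj}\le1$, both $Y_t$ and $Z_t$ are $2B$-Lipschitz in the maximum norm. So $H_t$ is bounded by $\Lambda_1=c\Lambda^c$ and is $\Lambda_1$-Lipschitz in that norm.

Draw $n$ types. Cover the domain by a grid $\mathcal G$ of mesh $1/n$ with at most $(n+1)^{m+1}$ points. Symmetrization and the finite-class lemma of Massart (2000) bound the expected maximal sampling error of $[f]$ on $\mathcal G$ by

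$$2\Lambda_1(\mathbb E\pi_{ti}^2)^{1/2}\sqrt{2\ln(2|\mathcal G|)/n}.$$

Passing from the grid to the whole domain adds at most $2\Lambda_1\omega_i/n$ in expectation. Now use $\mathbb E\pi_{ti}^2\le\kappa_\infty\omega_i^2$, Markov's inequality, and a union bound over the $5m$ functions. For $n=\mathrm{poly}(m,\kappa_\infty,\Lambda,1/\varepsilon')$, with probability at least $9/10$, every $[f]$ is estimated uniformly within $\varepsilon'\omega_i$.

**(ii) Revenue and regularity.** The demand for product $i$ is $[1](p,p_i)\ge e^{-\Delta}\omega_i$. The covariance in (2) equals

$$\frac{[b^2R]}{[b]}+1-\frac{[b^2]}{[b]}\cdot\frac{[bR]+[1]}{[b]}.$$

Here $[b]\ge e^{-\Delta}\omega_i$, and every bracket is at most $\Lambda_1\omega_i$. Take $\varepsilon'=\varepsilon\gamma/(c\Lambda^c)$ with $c$ large. Then the empirical revenue is within a factor $1\pm\varepsilon/4$ of $R$ throughout $\mathcal P$. The empirical instance is uniformly $(\gamma/2)$-regular, and its shares at $L$ satisfy $\hat\omega_i\ge\omega_i/2$.

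**(iii) Effective number of segments.** Let $\hat{\mathbb E}$ denote the sample average. The variable $\sum_i\hat{\mathbb E}\pi_{ti}^2/\omega_i$ has mean $\kappa$, so it is at most $10\kappa$ with probability at least $9/10$. On both events, the sample has $\hat\kappa\le20\kappa$. The bounds $B$ and $\Delta$ remain valid for it.

Theorem 1 now gives the running time. The true revenue of the output is at least $(1-\frac\varepsilon2)\frac{1-\varepsilon/4}{1+\varepsilon/4}\mathrm{OPT}\ge(1-\varepsilon)\mathrm{OPT}$. This proves Theorem 2.

For Corollary 1, take $X_{ti}=a_{ti}-\mathbb Ea_{ti}-b_{ti}L_i$ in Proposition 1(b). Differences of the Gaussian terms have variance at most $4\sigma^2$, and $0\le b_{ti}L_i\le B$. So $A=e^{8\sigma^2+2B}$ is valid, and $\kappa_\infty\le e^{16\sigma^2+4B}$. Also $\Lambda\le Be^B$. Deterministic sensitivities give $\gamma=1$. ∎

### A.7 Proof of Theorem 3

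Take a 3-CNF formula on $n$ variables, with distinct variables in each clause. Split the variables into $k$ blocks of length $\ell=\lceil n/k\rceil$, padding with unused variables. Put $\chi=16^{-\ell}/2$ and $D(s)=s(1-s)$.

**(i) A quadratic program with $k$ squares.** Each block has variables $x_1,\dots,x_\ell$, $y_1,\dots,y_\ell$ and $\sigma$, all in $[0,1]$. The $x_j$ represent the Boolean variables. Define linear forms in $x$, with values in $[0,1]$, by $s_\ell=0$ and $s_{j-1}=(s_j+3x_j)/4$. Impose

$$\sigma=s_0,\qquad y_j\le s_j+x_j,\qquad y_j\le2-s_j-x_j .$$

For each clause, require its literals ($x$ or $1-x$) to sum to at least 1. Write all constraints as "$\le$" inequalities. Their coefficients lie in $[-1,1]$. Let $v\in[0,1]^{n'}$, with $n'=k(2\ell+1)$, collect the variables, and set

$$\Psi(v)=\sum_{\text{blocks}}\Big(-D(\sigma)+3\sum_{j=1}^\ell16^{-j}y_j\Big).$$

For $s,x\in[0,1]$ we have

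$$D\Big(\frac{s+3x}4\Big)=\frac{D(s)+9D(x)+3(s+x-2sx)}{16},$$

$$\min\{s+x,\,2-s-x\}-(s+x-2sx)=2\min\{sx,(1-s)(1-x)\}\in[0,2D(x)].$$

The last bound follows by averaging $sx$ and $(1-s)(1-x)$ with weights $1-x$ and $x$. Let $\bar y_j=\min\{s_j+x_j,\,2-s_j-x_j\}\in[0,1]$. Then $16D(s_{j-1})\ge D(s_j)+3\bar y_j+3D(x_j)$, and so

$$D(s_0)\ge3\sum_{j=1}^\ell16^{-j}\big(\bar y_j+D(x_j)\big), \tag{9}$$

with equality when $x$ is binary. A satisfying assignment, with $y=\bar y$, thus gives a feasible point with $\Psi=0$.

Suppose the formula is unsatisfiable, and $v\in[0,1]^{n'}$ violates no constraint by more than $\zeta\ge0$. We claim that

$$\Psi(v)\le-\chi+2k\zeta. \tag{10}$$

If $\zeta>1/4$, this follows from $\Psi\le k/5$. If $\zeta\le1/4$, every clause has a literal of value at least $1/4$. Some $x_j$ must then lie in $[1/4,3/4]$, since otherwise rounding would satisfy the formula. For this variable $D(x_j)\ge3/16$. As $D$ is 1-Lipschitz on $[0,1]$, (9) gives $\Psi\le-\frac9{16}16^{-\ell}+\frac65k\zeta$. This proves (10).

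**(ii) Nonnegative coefficients.** Add variables $\bar v_i\in[0,1]$ with $v_i+\bar v_i\le1$. In each constraint, replace every term $-\alpha v_i$ with $\alpha>0$ by $\alpha(\bar v_i-1)$. This defines a polytope $\mathcal Q$ in $u=(v,\bar v)$ with nonnegative coefficients. It contains $0$, because each original constraint can be satisfied on its own in the cube.

On $\mathcal Q$, the original constraints are violated by at most $\zeta(u)=\sum_i(1-v_i-\bar v_i)$. Let $\tilde\Psi=\Psi-2k\zeta$. Its maximum over $\mathcal Q$ is at least $0$ if the formula is satisfiable. By (10), it is at most $-\chi$ otherwise. Put $h_i=u_i-1/2$, and list the $k$ variables $\sigma$ first. Then

$$\tilde\Psi=\text{const}+\sum_{j\le k}h_j^2+\sum_{i\le2n'}\varphi_ih_i,\qquad \varphi_i\in[2k,2k+1].$$

**(iii) Prices.** Let all sensitivities equal 1. Create one product for each coordinate, with price $p_i=p^\circ+\lambda h_i$, where $p^\circ\ge10$ and $\lambda\le1/100$ are chosen below. This turns $\mathcal Q$ into a set of the form $\mathcal P$.

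We specify a segment by its purchase probabilities $q_i$ at $h=0$. The corresponding weights are $w_i=e^{p_i}q_i/(1-\sum_jq_j)$, evaluated at $h=0$. Let $R_t^\circ$ be the segment's revenue there, and let $g=1+R_t^\circ-p^\circ$. Taylor expansion gives

$$R_t=R_t^\circ+\lambda g\sum_iq_ih_i+\lambda^2\Big[g\Big(\sum_iq_ih_i\Big)^2-\frac{1+g}2\sum_iq_ih_i^2\Big]+O(p^\circ\lambda^3). \tag{11}$$

This remains valid with an additional product whose price is fixed at $2p^\circ$. The constant in the remainder is absolute, because the third derivative in $\lambda$ is a fixed combination of cumulants of $h$ and the price under the choice distribution. Segment masses are normalized at the end.

*Segments for $\mathcal A_k$.* Take $p^\circ=10$. For each $j\le k$, create two segments that consider only product $j$:

- one of mass $0.8$, with $q_j=0.99$ and hence $g=0.9$;
- one of mass $0.891$, with $q_j=0.1$ and hence $g=-8$.

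Their linear terms in (11) cancel. Their quadratic terms sum to $a\lambda^2h_j^2$, where $a=0.8(-0.05841)+0.891(0.27)\in(0.19,0.2)$.

*Segments for $\mathcal B_k$.* Take $g_0=32k^2$ and $p^\circ=8g_0$. Add a product with price fixed at $2p^\circ$. The following segments consider only this product and products $1,\dots,k$:

- one of mass $1/2$, with $q_i=1/(4k)$ for $i\le k$ and $g=-g_0$;
- for each $j\le k$ and each sign, one of mass $1/(4k)$, with $q_j=1/(4k)\pm1/(8k)$, with $q_i=1/(4k)$ for the other $i\le k$, and with $g=g_0$.

To obtain these values of $g$, give the fixed-price product the probability $\frac12\big(1-\sum_{i\le k}q_i+(g-1)/p^\circ\big)$. This lies in $[1/5,1/2]$, so the total purchase probability is at most $7/8$. The mass-weighted sum of $gq_i$ vanishes for each $i\le k$. Hence the linear terms cancel, and the quadratic terms sum to $a\lambda^2\sum_{j\le k}h_j^2$, where

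$$a=\frac{g_0}{128k^3}-\frac1{8k}=\frac1{8k}.$$

*The linear term.* In both constructions add one more segment, with $q_i=(1-\frac1{2p^\circ})\varphi_i/\|\varphi\|_1$ for $i\le2n'$. It has $g=1/2$. Give it mass $2a\lambda\|\varphi\|_1/(1-\frac1{2p^\circ})$. By (11), it contributes a constant plus $a\lambda^2\sum_i\varphi_ih_i+O(kn'p^\circ\lambda^3)$.

**(iv) The gap.** In both constructions $a\ge1/(8k)$, and the total revenue is

$$R^\circ+a\lambda^2\tilde\Psi(u)+O(kn'p^\circ\lambda^3)$$

for a computable rational $R^\circ$. Choose $\lambda=\chi/(ck^2n'p^\circ)$ with $c$ large, so that the remainder is at most $a\lambda^2\chi/4$. The optimum is then at least $R^\circ-a\lambda^2\chi/4$ for a satisfiable formula, and at most $R^\circ-3a\lambda^2\chi/4$ otherwise. Total revenue is $O(kp^\circ)$. So a $(1-\varepsilon)$-approximation decides satisfiability for some $\varepsilon$ with

$$1/\varepsilon=\chi^{-3}\,\mathrm{poly}(n,k)=2^{12\ell}\,\mathrm{poly}(n,k).$$

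Rounding the weights to rationals with relative error much smaller than $\varepsilon$ preserves the gap. The instance has size $\mathrm{poly}(n,k)$.

In both constructions $\Delta=\lambda\le1/100$. The first has $T=2k+1$ and $\Lambda\le11$. The second has $\Lambda\le512k^2e^{0.01}\le520k^2$. In it, the last segment contributes at most 1 to $\sum_i\max_t\pi_{ti}$, and the others together contribute at most $e^{0.01}(3/8+1/2)<1$. So $\kappa\le3$ by Proposition 1(a), with room for the rounding.

For fixed $k$, an algorithm as in (a) would decide 3-SAT in time $2^{12c_1n}\,\mathrm{poly}(n)$. This contradicts ETH when $c_1=c_0/13$. Taking $k=n$ gives $1/\varepsilon=\mathrm{poly}(n)$, which proves (b). Taking $k=1$ gives $\log(1/\varepsilon)=O(n)$, which proves (c). ∎

### A.8 Proof of Theorem 4

We use two known facts. First, for some $c_2>0$, it is NP-hard to estimate within $c_2n$ the independence number $\alpha$ of an $n$-vertex graph of maximum degree 3 (Chlebík and Chlebíková, 2006). Second, the polytope

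$$\mathcal Q=\{u\in[0,1]^n:\ u_i+u_j\le1\text{ for every edge }ij\}$$

has all its vertices in $\{0,\frac12,1\}^n$ (Nemhauser and Trotter, 1974).

**(i) A convex objective.** We claim that $\max_{\mathcal Q}\sum_iu_i^2=\alpha$. Independent sets give the lower bound. The maximum of a convex function is attained at a vertex. Let $I$ and $H$ be its sets of coordinates equal to $1$ and $\frac12$. Then $I$ is independent and has no neighbor in $H$. Since degrees are at most 3, $H$ contains an independent set of size at least $|H|/4$. Hence $\sum_iu_i^2=|I|+|H|/4\le\alpha$.

**(ii) The instance.** Choose a rational $\beta\in(3+2\sqrt2,6]$ such that

$$\eta:=\frac{(\beta-1)^2}{4\beta}-1\in(0,|\gamma|/2].$$

This is possible because $\eta$ vanishes at $\beta=3+2\sqrt2$ and increases from there. Put $x_0=(1+1/\beta)/2$, and let $\lambda\le1/100$ be a small rational constant. The feasible prices are $p_i=x_0+\lambda u_i$ with $u\in\mathcal Q$. There are two equally likely segments:

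$$b_{1i}=1,\quad w_{1i}=\frac{\lambda^3e^{x_0}}n,\qquad\qquad b_{2i}=\beta,\quad w_{2i}=\frac{\lambda^3e^{\beta x_0}}{\beta n}.$$

All prices are below 1, and both logit denominators lie in $[1,1+\lambda^3]$. So $R_t\le\lambda^3$, and

$$\Lambda\le6e^{0.06}<7,\qquad \Gamma\le4(1+\eta)+5\lambda^3<4(1-\gamma)$$

for small $\lambda$. By Proposition 1(c), the instance is uniformly $\gamma$-regular.

**(iii) The gap.** Let $f(x)=x\big(e^{-(x-x_0)}+\beta^{-1}e^{-\beta(x-x_0)}\big)$. Then

$$f'(x_0)=1+1/\beta-2x_0=0,\qquad f''(x_0)=(1+\beta)x_0-4=2\eta .$$

Therefore, uniformly on $\mathcal Q$,

$$\frac{2R(p)}{\lambda^3}=\frac1n\sum_if(p_i)+O(\lambda^3)=f(x_0)+\frac{\eta\lambda^2}n\sum_iu_i^2+O(\lambda^3).$$

Rounding the weights down to rationals, with relative error at most $\lambda^3$, preserves all these estimates. By (i), a $(1-\lambda^3)$-approximation of OPT determines $\alpha/n$ within $O(\lambda/\eta)$. For a small enough constant $\lambda$, this error is below $c_2$. The theorem follows with $\varepsilon=\lambda^3$. ∎
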